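\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Kzero}{\mathcal{K}_0}
\newcommand{\Kone}{\mathcal{K}_1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{R-Linear Convergence of Kahan's Step-Size Control\\ via Weighted Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kahan's gradient descent (KGD) step-sizes extend the Barzilai--Borwein (BB) steps by using function values. Meng, Shen, Xue and Zhang showed that the long and short KGD methods converge R-linearly, with the rate $1-1/\kappa$ on a strongly convex quadratic of condition number $\kappa$, and locally near a nondegenerate minimizer of a general function. We give short, self-contained proofs of both statements. The gradient is measured in a norm weighted by a high power of the Hessian, and in that norm Jensen's inequality gives a two-term contraction. No induction over eigenvalues, change of variables between the two steps, or auxiliary trajectory is needed. The argument also yields every rate above the sharp value $(\kappa-1)/(\kappa+1)$, with an explicit prefactor independent of the dimension.
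\end{abstract}

\section{Introduction}
Let $f:\bbR^n\to\bbR$ be a smooth function with gradient $G(x)$ and Hessian $H(x)$. A gradient method for
\[
\min_{x\in\bbR^n}f(x)
\]
takes steps $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=G(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the long and short step-sizes of Barzilai and Borwein \cite{BB} are
\begin{equation}\label{eq:BB}
\alpha_{k+1}^{\rm BB1}=\frac{s_k^{\T}s_k}{s_k^{\T}y_k},\qquad
\alpha_{k+1}^{\rm BB2}=\frac{s_k^{\T}y_k}{y_k^{\T}y_k}.
\end{equation}
Their basic model is the quadratic
\begin{equation}\label{eq:quad}
f(x)=\tfrac12x^{\T}Hx+b^{\T}x,
\end{equation}
where $H$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We write
\[
\kappa=\frac{\lambda_n}{\lambda_1},\qquad \theta=1-\frac1\kappa,\qquad \varrho=\frac{\kappa-1}{\kappa+1}.
\]
Even on \eqref{eq:quad}, neither $f(x_k)$ nor $\|g_k\|_2$ has to decrease. For this model, (i) Raydan \cite{Ray93} proved convergence, (ii) Dai and Liao \cite{DL} proved R-linear convergence, and (iii) Li and Sun \cite{LS} obtained the rate $\theta$ for the long step, a result that Li and Huang \cite{LH} extended to a class of step-sizes. Azmi and Kunisch \cite{AK} established R-linear convergence in Hilbert spaces.

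Kahan \cite{Kahan} proposed a step-size that uses function values and equals the long BB step on \eqref{eq:quad}; see \cite{GJMXZ}. Meng, Shen, Xue and Zhang \cite{MSXZ} added a short version. Their main result, the R-linear convergence of these two KGD methods, has two parts.
\begin{itemize}
\item[(A)] \cite[Theorems 3.1 and 3.2]{MSXZ} On \eqref{eq:quad}, each KGD method coincides with the corresponding BB method and converges R-linearly with the rate $\theta$.
\item[(B)] \cite[Theorem 4.2]{MSXZ} Let $f$ be $C^3$ with a compact level set, and let $H(x)$ be uniformly positive definite near a minimizer $x^*$. If $x_0$ and $x_1$ are close enough to $x^*$, each KGD method converges R-linearly to $x^*$.
\end{itemize}
In \cite{MSXZ}, part (A) is reduced by a change of variables to the theorem of \cite{LS}. That theorem is proved by induction over the eigenvalues, with each gradient component classified into two modes. Part (B) follows the scheme of \cite{DHSZ}: it uses (A), compares the iterates with a quadratic trajectory through five coupled inequalities, and restarts the comparison repeatedly.

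Yang and Yuan recently gave three further analyses of the BB steps. In \cite{YY1} they identify $\varrho$ as the sharp rate by means of invariant measures and ergodic theory, and they transfer it to nonlinear problems by a finite-horizon comparison. In \cite{YY2} they combine a Lyapunov function with induction over the faces of a simplex, and in \cite{YY3} they combine Raydan's theorem with compactness. The last two arguments give no explicit rate.

Our proofs rest on one observation. The step $\alpha_k$ can amplify only those components of the gradient whose eigenvalues lie well above $1/\alpha_k$. But $1/\alpha_k$ is an average of the eigenvalues present in $g_{k-1}$. Hence, for large $p$, those components are negligible in the norm $\|H^{-p}\cdot\|$ when compared with $g_{k-1}$. Our contributions are as follows.
\begin{itemize}
\item[(1)] We prove (A), for both steps at once, from Jensen's inequality and the single estimate \eqref{eq:key}; see Lemma \ref{lem:jensen} and Theorem \ref{thm:quad}.
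\item[(2)] Because the estimate is in a norm, it tolerates perturbations. This proves (B) directly, without using (A), for $f\in C^2$ and with any rate above $\varrho$; see Lemma \ref{lem:pert} and Theorem \ref{thm:local}. It also recovers the sharp quadratic rate of \cite{YY1}; see Theorem \ref{thm:sharp}.
\item[(3)] As a supplement, we examine the separate global convergence statement \cite[Theorem 4.1]{MSXZ} for a line-search variant. As printed, it fails for the short step (Example \ref{ex}). We prove it under the usual bounds on the trial steps (Theorem \ref{thm:global}). The proofs of (A) and (B) do not use this supplement.
\end{itemize}
The alternative that a component either contracts or is controlled by an earlier gradient goes back to \cite{Ray93,DL,LS}, and \cite{LS} is the closest precursor of Theorem \ref{thm:quad}. Balancing the two ends of the spectrum to reach $\varrho$ is an idea of \cite{YY1}. What we add is the weight $H^{\pm p}$, used together with Jensen's inequality.

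Section \ref{sec:KGD} recalls the step-sizes. Section \ref{sec:quad} treats the quadratic model and its perturbations, Section \ref{sec:general} treats general functions, and Section \ref{sec:concl} concludes. An unmarked norm $\|\cdot\|$ is the Euclidean or the spectral norm.

\section{Kahan's step-size control strategies}\label{sec:KGD}
\begin{definition}[\cite{Kahan,MSXZ}]
Let $g=G(x)\ne0$, $\alpha>0$, $x_{\rm new}=x-\alpha g$ and $\Delta=f(x_{\rm new})-f(x)$. The long and short KGD step-sizes for $x_{\rm new}$ are
\[
\Kone(x,\alpha)=\frac{\alpha}{2+\frac{2\Delta}{\alpha\|g\|^2}},\qquad
\Kone^{\rm s}(x,\alpha)=\frac{2(\alpha\|g\|^2+\Delta)}{\|G(x_{\rm new})-g\|^2}.
\]
\end{definition}
Given $x_0$ and $\alpha_0>0$, the KGD iteration is
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_{k+1}=\Kone(x_k,\alpha_k)\ \text{ or }\ \Kone^{\rm s}(x_k,\alpha_k).
\end{equation}
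We allow the choice between the two formulas to vary with $k$. If some $g_k$ vanishes, the iteration stops and the sequence is continued as a constant.

Suppose that $f$ is $C^2$ near the segment $[x_k,x_{k+1}]$, and introduce two averages of the Hessian,
\[
A_k=2\int_0^1(1-t)H(x_k+ts_k)\,dt,\qquad B_k=\int_0^1H(x_k+ts_k)\,dt.
\]
Taylor's formula gives $2\bigl(\alpha_k\|g_k\|^2+f(x_{k+1})-f(x_k)\bigr)=s_k^{\T}A_ks_k$ and $y_k=B_ks_k$. Since $s_k=-\alpha_kg_k$, iteration \eqref{eq:iter} satisfies
\begin{equation}\label{eq:avg}
g_{k+1}=(I-\alpha_kB_k)g_k,\qquad
\alpha_{k+1}=\frac{g_k^{\T}g_k}{g_k^{\T}A_kg_k}\ \text{ or }\ \frac{g_k^{\T}A_kg_k}{\|B_kg_k\|^2}.
\end{equation}
The BB steps \eqref{eq:BB} are the same two quotients with $A_k$ replaced by $B_k$.

\section{Convergence for the quadratic model}\label{sec:quad}
Throughout this section we work in an orthonormal eigenbasis, so that $H={\rm diag}(\lambda_1,\dots,\lambda_n)$.

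\subsection{The long and short steps as averages}
For $v\neq0$ let
\[
Q(v)=\left\{\frac{v^{\T}v}{v^{\T}Hv},\ \frac{v^{\T}Hv}{v^{\T}H^2v}\right\}.
\]
On \eqref{eq:quad} we have $A_k=B_k=H$. So the KGD and BB steps coincide, and \eqref{eq:avg} becomes
\begin{equation}\label{eq:rec}
g_{k+1}=(I-\alpha_kH)g_k,\qquad \alpha_{k+1}\in Q(g_k).
\end{equation}
We need only the following property of these steps.

\begin{lemma}\label{lem:jensen}
If $\beta\in Q(v)$, then $1/\lambda_n\le\beta\le1/\lambda_1$, and for every integer $q$,
\begin{equation}\label{eq:jensen}
\|v\|\le\sqrt\kappa\,\|(\beta H)^qv\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $1/\beta=\sum_iw_i\lambda_i$, where $w_i=\lambda_i^jv_i^2/\sum_l\lambda_l^jv_l^2$ and $j=0$ or $1$. The weights sum to one, which gives the bounds on $\beta$, and $0\le w_i\le\kappa v_i^2/\|v\|^2$. As $t^{2q}$ is convex for $t>0$,
\[
1=\Bigl(\sum_iw_i\beta\lambda_i\Bigr)^{2q}\le\sum_iw_i(\beta\lambda_i)^{2q}\le\kappa\,\frac{\|(\beta H)^qv\|^2}{\|v\|^2}.\qedhere
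\]
\end{proof}

\subsection{Convergence with the rate $1-1/\kappa$}
\begin{theorem}\label{thm:quad}
Let $f$ be the quadratic \eqref{eq:quad} and $x^*=-H^{-1}b$. For any $x_0$ and $\alpha_0>0$, the iterates \eqref{eq:iter}, which are also the BB iterates, satisfy $\|x_k-x^*\|\le C\theta^k$ for some constant $C$ and all $k\ge2$.
\end{theorem}
\begin{proof}
If $\kappa=1$, then $g_2=0$. So assume that $\kappa>1$ and that no $g_k$ vanishes. For $k\ge1$, Lemma \ref{lem:jensen} gives $-\kappa\theta\le1-\alpha_k\lambda_i\le\theta$, and hence $\|g_{k+1}\|\le\kappa\theta\|g_k\|$. Take an integer $p$ with $(1+\theta)^p\ge\kappa^{5/2}\sqrt n$ and put $N_k=\|H^{-p}g_k\|_\infty$. We claim that
\begin{equation}\label{eq:key}
N_{k+1}\le\max\{\theta N_k,\ \theta^2N_{k-1}\},\qquad k\ge2.
\end{equation}
Fix a coordinate $i$. If $\alpha_k\lambda_i\le1+\theta$, then $|1-\alpha_k\lambda_i|\le\theta$, so $\lambda_i^{-p}|g_{k+1,i}|\le\theta N_k$. Otherwise $\lambda_i^{-1}<\alpha_k/(1+\theta)$, and \eqref{eq:jensen} with $v=g_{k-1}$ and $q=-p$ gives
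\[
\lambda_i^{-p}|g_{k+1,i}|
\le\frac{\kappa^2\theta^2}{(1+\theta)^p}\,\alpha_k^p\|g_{k-1}\|
\le\frac{\kappa^{5/2}\theta^2}{(1+\theta)^p}\,\|H^{-p}g_{k-1}\|
\le\theta^2N_{k-1}.
\]
This proves \eqref{eq:key}, and so $N_k\le\theta^k\max\{N_1/\theta,N_2/\theta^2\}$ for $k\ge1$. Finally, $\|x_k-x^*\|=\|H^{-1}g_k\|\le\sqrt n\,\lambda_n^{p-1}N_k$.
\end{proof}

This completes the proof of (A).

\subsection{Perturbations and the sharp rate}
For (B) we run the same argument with an error term. We also permit the weight $H^{p}$, which is the better choice when the steps are short on average.

\begin{lemma}\label{lem:pert}
Let $0<\eps\le1$, and let $p$ be a positive integer with $(1+\eps)^p\ge\kappa^{5/2}/\eps^2$. Suppose that $m\ge2$ and that, for $1\le k<m$,
\[
g_k\neq0,\qquad g_{k+1}=(I-\beta_kH+E_k)g_k,\qquad\|E_k\|\le\eps\kappa^{-p},
\]
where $\beta_1\in[1/\lambda_n,1/\lambda_1]$ and $\beta_k\in Q(g_{k-1})$ for $k\ge2$. Then
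\[
\|g_m\|\le2\kappa^{p+1}(\varrho+3\eps)^{m-2}\|g_1\|.
\]
\end{lemma}
\begin{proof}
Since $\|I-\beta_kH\|\le\kappa-1$ and $\|E_k\|\le1$, we have $\|g_{k+1}\|\le\kappa\|g_k\|$. This settles $m=2$. For $m\ge3$, let $\bar\beta$ be the arithmetic mean of $\beta_2,\dots,\beta_{m-1}$, and set
\[
(q,r_k)=\begin{cases}(-p,\ 1-\beta_k\lambda_1)&\text{if }\bar\beta\ge2/(\lambda_1+\lambda_n),\\
(p,\ \beta_k\lambda_n-1)&\text{otherwise.}\end{cases}
\]
In both cases $r_2,\dots,r_{m-1}$ are nonnegative and have mean at most $\varrho$. Put $N_k=\|H^qg_k\|$.

Fix $2\le k<m$, and let $z=\beta_k\lambda_i$ for some $i$. Suppose that $|1-z|>r_k+\eps$. If $q=-p$, then $1-z\le r_k$, which forces $z>1+\eps$. If $q=p$, then $z-1\le r_k$, which forces $z<1-\eps\le(1+\eps)^{-1}$. Either way $z^q\le(1+\eps)^{-p}$. Therefore, for every $i$,
\[
z^q|1-z|\le(r_k+\eps)z^q+(1+\eps)^{-p}|1-z|.
\]
Multiply by $|g_{k,i}|$ and take Euclidean norms. For $u=(I-\beta_kH)g_k$ this gives
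\[
\|(\beta_kH)^qu\|\le(r_k+\eps)\|(\beta_kH)^qg_k\|+(1+\eps)^{-p}\|u\|.
\]
Since $\|u\|\le\kappa^2\|g_{k-1}\|$, the last term is at most $\eps^2\|(\beta_kH)^qg_{k-1}\|$ by \eqref{eq:jensen} and the choice of $p$. Cancel $\beta_k^q$, and add the error $\|H^qE_kg_k\|\le\kappa^p\|E_k\|N_k\le\eps N_k$. We obtain $N_{k+1}\le(r_k+2\eps)N_k+\eps^2N_{k-1}$, and hence
\[
N_{k+1}+\eps N_k\le(r_k+3\eps)(N_k+\eps N_{k-1}).
\]
Iterating and using the arithmetic--geometric mean inequality, we find
\[
N_m\le(\varrho+3\eps)^{m-2}(N_2+\eps N_1)\le(\varrho+3\eps)^{m-2}\,2\kappa\|H^q\|\,\|g_1\|.
\]
The lemma follows, because $\|g_m\|\le\|H^{-q}\|N_m$ and $\|H^q\|\,\|H^{-q}\|=\kappa^p$.
\end{proof}

Applying the lemma to \eqref{eq:rec}, with $E_k=0$, gives the following.

\begin{theorem}\label{thm:sharp}
Let $f$ be the quadratic \eqref{eq:quad}, let $\varrho<\gamma<1$, and choose $p$ as in Lemma \ref{lem:pert} for $\eps=(\gamma-\varrho)/3$. For any $x_0$ and $\alpha_0>0$, iteration \eqref{eq:iter} satisfies $\|g_k\|\le2\kappa^{p+1}\gamma^{k-2}\|g_1\|$ for all $k\ge2$.
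\end{theorem}

\begin{remark}
The threshold $\varrho$ is optimal, since some trajectories have $\|g_k\|=\varrho^k\|g_0\|$ \cite[Proposition 2]{LS}. For each fixed BB rule, the matching upper rate is due to Yang and Yuan \cite{YY1}. Theorem \ref{thm:sharp} adds an explicit prefactor and allows arbitrary switching between the rules.
\end{remark}

\section{KGD methods for unconstrained minimization}\label{sec:general}
The two subsections are independent of each other. Statement (B) is proved in Section \ref{sec:local}.

\subsection{The adaptive method and global convergence}
The adaptive method of \cite[Algorithm 1]{MSXZ} fixes an integer $M\ge0$ and $0<\eta<1/3$. It treats the step supplied by \eqref{eq:iter} as a trial value $\alpha$, and accepts it when it passes the nonmonotone test of \cite{GLL},
\begin{equation}\label{eq:test}
f(x_k-\alpha g_k)\le F_k-\eta\alpha\|g_k\|^2,\qquad F_k=\max_{0\le j\le\min(k,M)}f(x_{k-j}).
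\end{equation}
As long as the test fails, $\alpha$ is replaced by
\[
\Kzero(x_k,\alpha)=\alpha\left(3+\frac{24\,[f(x_k-\alpha g_k)-f(x_k)]}{\alpha\,[\|g_k+G(x_k-\alpha g_k)\|^2+4\|g_k\|^2]}\right)^{-1/2}.
\]
Theorem 4.1 of \cite{MSXZ} asserts that every limit point is stationary when $f$ is $C^3$ and $\Omega=\{x:f(x)\le f(x_0)\}$ is compact. Some condition on the trial steps is needed. For nonconvex $f$ the quotients \eqref{eq:avg} can be negative or undefined, and the short step can fail even when it stays positive.

\begin{example}\label{ex}
Let $c=-0.33$ and $f(u,v)=u+uv+cu^3+\max\{u^2+v^2-1,0\}^4$. This function is $C^3$ and coercive. Near the origin, $G=(P,u)$ with $P=1+v+3cu^2$. For $u>0$, a step $\alpha=tu$ leads to $u'=(1-tP)u$ and $v'=v-tu^2$. The next short step is $t'u'$, where
\[
t'=\frac{2(P+3cP^2-ctP^3)}{(1-tP)\,[P^2+u^2(1+6cP-3ctP^2)^2]}.
\]
As $(u,v)\to0$, this tends to $(0.02+0.66t)/(1-t)\in[0.02,0.14]$, uniformly for $t\in J=[0.01,0.15]$. Moreover, $f$ changes by $-\alpha\|G\|^2+O(\alpha^2)$. So there is a $\delta\in(0,1/2)$ such that, whenever $0<u\le\delta$, $|v|\le\delta$ and $t\in J$, the step passes \eqref{eq:test}, $t'\in J$, and $0<u'\le0.995u$.

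Start with $v_0=0$, $\alpha_0=0.1u_0$ and a sufficiently small $u_0>0$. By induction, $u_k\le0.995^ku_0$ and $|v_k|\le0.15\sum_{j<k}u_j^2\le16u_0^2\le\delta$. The iterates therefore converge to a point $(0,\bar v)$, where the gradient is $(1+\bar v,0)\ne0$.
\end{example}

The usual remedy is to confine the trial steps to a fixed interval, as in \cite{Ray97}. The proof below is of the standard type \cite{GLL}, and its bound over a window of iterations follows an idea of Dai \cite{Dai}.

\begin{theorem}\label{thm:global}
Let $f$ be $C^2$ and $\Omega$ compact, and suppose that the first trial step at each iterate lies in $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$. Then the adaptive method stays in $\Omega$ and $g_k\to0$. If $\Omega$ contains only finitely many stationary points, then $\{x_k\}$ converges.
\end{theorem}
\begin{proof}
Let $\Lambda>0$ bound $\|H(\cdot)\|$ on $\{x-tG(x):x\in\Omega,\ 0\le t\le\alpha_{\max}\}$. If $\alpha\le\alpha_{\max}$ is rejected at $x_k\in\Omega$, then
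\[
-\eta\alpha\|g_k\|^2<f(x_k-\alpha g_k)-f(x_k)\le(-\alpha+\tfrac12\Lambda\alpha^2)\|g_k\|^2.
\]
Hence $\alpha>2(1-\eta)/\Lambda$, and the expression in parentheses in $\Kzero$ lies between $3-6\eta>1$ and $3+3\Lambda\alpha_{\max}$. So the search ends with $a\le\alpha_k\le\alpha_{\max}$, for some $a>0$ independent of $k$. By \eqref{eq:test}, $F_k$ is nonincreasing and $x_{k+1}\in\Omega$. Also $\|g_{k+1}\|\le L\|g_k\|$, where $L=1+\Lambda\alpha_{\max}$.

Write $F_{k+M+1}=f(x_{j+1})$ with $k\le j\le k+M$. Then
\[
F_k-F_{k+M+1}\ge F_j-f(x_{j+1})\ge\eta a\|g_j\|^2\ge\eta aL^{-2(M+1)}\|g_{k+M+1}\|^2.
\]
Since $F_k$ converges, $g_k\to0$, and so $x_{k+1}-x_k\to0$. The limit points of the bounded sequence $\{x_k\}$ thus form a connected set of stationary points. If this set is finite, it is a single point.
\end{proof}

For strongly convex $f$, the set $\Omega$ is convex and \eqref{eq:avg} keeps the trial steps in a fixed interval. In that case Theorem \ref{thm:global} applies to the algorithm of \cite{MSXZ} unchanged.

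\subsection{Local R-linear convergence}\label{sec:local}
We return to iteration \eqref{eq:iter}. The hypotheses of (B) imply the following.

\begin{assumption}\label{ass}
The function $f$ is $C^2$ near $x^*$, $G(x^*)=0$, and $H=H(x^*)$ is positive definite.
\end{assumption}
The symbols $\lambda_i$, $\kappa$, $\varrho$ and $Q$ now refer to this matrix $H$.

\begin{theorem}\label{thm:local}
Let Assumption \ref{ass} hold, let $\varrho<\gamma<1$, and choose $p$ as in Lemma \ref{lem:pert} for $\eps=(\gamma-\varrho)/3$. There is an $r>0$ such that, whenever $x_0$ and $x_1$ lie within distance $r$ of $x^*$, iteration \eqref{eq:iter} is well defined and
\[
\|x_k-x^*\|\le8\kappa^{p+2}\gamma^{k-2}\|x_1-x^*\|,\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
Choose a closed ball $\mathcal B$ with center $x^*$ and radius $R$, on which $f$ is $C^2$, with two properties.
\begin{itemize}
\item[(a)] For $x\in\mathcal B$, we have $\frac12\lambda_1\|x-x^*\|\le\|G(x)\|\le2\lambda_n\|x-x^*\|$.
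\item[(b)] Let $A,B,B'$ be averages of $H(\cdot)$ over points of $\mathcal B$, and let $v\ne0$. Let $\alpha$ be $v^{\T}v/v^{\T}Av$ or $v^{\T}Av/\|Bv\|^2$, and let $\beta\in Q(v)$ be the same quotient with $A=B=H$. Then $0<\alpha\le2/\lambda_1$ and $\|\beta H-\alpha B'\|\le\eps\kappa^{-p}$.
\end{itemize}
Both hold for small $R$. Property (a) follows from $G(x)=H(x-x^*)+o(\|x-x^*\|)$. For (b) we may take $\|v\|=1$. As $R\to0$, the averages tend uniformly to $H$, and the limiting denominators are at least $\lambda_1$ and $\lambda_1^2$. So $\alpha-\beta\to0$ uniformly, while $\beta\in[1/\lambda_n,1/\lambda_1]$.

Put $C=2\kappa^{p+1}$ and $r=\gamma R/(8\kappa C)$. We show by induction on $m\ge1$ that
\begin{equation}\label{eq:ind}
x_0,\dots,x_m\in\mathcal B\qquad\text{and}\qquad\|g_m\|\le C\gamma^{m-2}\|g_1\|.
\end{equation}
This is clear for $m=1$. Assume it for $m$. If $g_m=0$, then $x_m=x^*$ by (a), and we are done. Otherwise \eqref{eq:avg} and (b) give $0<\alpha_m\le2/\lambda_1$, so by (a)
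\[
\|x_{m+1}-x^*\|\le\|x_m-x^*\|+\alpha_m\|g_m\|\le\frac4{\lambda_1}\|g_m\|\le\frac{8\kappa C}{\gamma}\,r=R.
\]
Thus $x_{m+1}\in\mathcal B$. For $1\le k\le m$, let $\beta_k\in Q(g_{k-1})$ be the quotient of the same type as $\alpha_k$. By \eqref{eq:avg} and (b),
\[
g_{k+1}=(I-\beta_kH+E_k)g_k,\qquad E_k=\beta_kH-\alpha_kB_k,\qquad\|E_k\|\le\eps\kappa^{-p}.
\]
Lemma \ref{lem:pert} now gives \eqref{eq:ind} for $m+1$. Finally, (a) converts \eqref{eq:ind} into the stated bound.
\end{proof}

This completes the proof of (B).

\begin{remark}
If $\kappa>1$, then $\varrho<\theta$, so the rate $1-1/\kappa$ holds locally for general $f$ as well. With $A_k$ replaced by $B_k$, the same proof covers the BB steps. For these, \cite{YY1} obtained the same range of rates assuming only that $G$ is strictly differentiable at $x^*$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}
Although the KGD and BB iterations are nonmonotone in the Euclidean norm, they satisfy a two-term contraction in a norm weighted by a power of the Hessian. This gives the rate $1-1/\kappa$ on quadratics. Applied to the actual gradients of a nonlinear iteration, it also gives local convergence at every rate above $(\kappa-1)/(\kappa+1)$. The prefactor in Theorems \ref{thm:sharp} and \ref{thm:local} depends only on $\kappa$ and $\gamma$, but it is large, and we have not tried to optimize it.

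\end{document}
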